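\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ccf}{\mathcal{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Long-Run Cost of a Reflecting Boundary in Nonlinear Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In order to place a nonlinear filter on a manifold of differentiable densities, Newton
proposed confining its signal to a bounded domain, and asked whether accuracy is lost.
We answer this question for normal reflection in a ball of radius $R$, the loss being the
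supremum over all time of the mean total variation error.  Suppose that the signal has a
bounded, Lipschitz, uniformly elliptic diffusion coefficient, and a generator for which
$\cl|x|^2\le-\kappa<0$ far from the origin.  If the drift and sensor are bounded, then the
loss lies between $\eps(R)$ and $CR\,\eps(R/2)$, where $\eps(r)=\sup_t\PR(|X_t|>r)$.  A more
general bound covers unbounded drifts and sensors.  Neither bound requires observability
or a condition on the signal-to-noise ratio.  The factor $R$ is sharp: for the stationary
Student diffusion with tail index $p$, the worst loss over sensors bounded by $1$ (and
allowed to depend on $R$) has exact order $\min\{1,R^{1-p}\}$.  It therefore tends to zero
if and only if the signal has a finite mean.  Without the condition on $\cl|x|^2$,
confinement can fail completely.  We construct a single scalar problem, with smooth
bounded coefficients and a stationary ergodic signal having moments of all orders, in
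which the loss tends to its maximal value along a sequence of radii tending to infinity.
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Nonlinear filtering} is concerned with the conditional distribution, $\Pi_t$, of the
current value of a Markov signal, given the past of a noisy observation \cite{bacr1}.  In
the standard model, the signal $X$ and observation $Y$ satisfy
\begin{equation}
dX_t = b(X_t)\,dt + \sigma(X_t)\,dV_t, \qquad Y_t = \int_0^t h(X_s)\,ds + W_t,
\label{eq:model}
\end{equation}
where $X$ takes values in $\R^d$, and $V$ and $W$ are Brownian motions, independent of
each other and of $X_0$.  Numerical solution of the filtering equations usually begins by
replacing $\R^d$ with a bounded domain.

There is also a geometric reason for doing so.  In \cite{newt1}, N.J.~Newton constructs
non-parametric statistical manifolds on which the mixture and exponential representations
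are both charts.  These are the representations in which the prediction and correction
terms of a filter are affine.  The densities on his manifolds are bounded away from zero,
and so he proposes that the signal be confined by a reflecting or periodic boundary.  He
suggests that a sufficiently distant boundary may do no harm, and closes the paper by
asking whether the confined model is any less accurate than the unconfined one.

We give this informal question the following precise form.  Take (\ref{eq:model}) to be the
truth, and feed its observations to the filter designed for a signal that is normally
reflected in the ball of radius $R$.  Call the output $\Pi_t^R$, and let
\begin{equation}
\ce_R := \sup_{t\ge0}\bE\|\Pi_t-\Pi_t^R\| \quad{\rm and}\quad
\eps(r) := \sup_{t\ge0}\PR(|X_t|>r), \label{eq:error}
\end{equation}
where $\|P-Q\|:=\sup_A|P(A)-Q(A)|$.  On a fixed time interval the signal is unlikely to
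reach a distant boundary, and the error is small for that reason.  On the half line it
leaves the ball infinitely often.  The confined filter must then explain data that its
model did not generate, and Bayes' formula may make it very confident of a false
explanation.  The problem is to determine how long such mistakes last.

Our results are as follows.  In all of them $\sigma$ is bounded, Lipschitz and uniformly
elliptic, $b$ is locally Lipschitz, and $h$ is measurable and locally bounded.
\begin{enumerate}
\item[(i)] Suppose that the generator of $X$ satisfies $\cl|x|^2\le-\kappa|x|^\gamma$ for
large $|x|$, where $\kappa>0$ and $0\le\gamma\le1$.  Then, for every prior and all large
$R$,
\[
\eps(R) \le \ce_R \le C\,\Lambda_R\,R\;\eps\big(R-\tfrac12R^{1-\gamma}\big).
\]
Here $\Lambda_R$ measures the sizes of $b$ and $h$ on the ball, and is bounded if they are
(Theorem \ref{th:upper}).  The case $\gamma=0$ includes signals with polynomial tails, which
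are not geometrically ergodic.
\item[(ii)] The factor $R$ cannot be improved when $\gamma=0$.  For the stationary Student
diffusion with tail index $p>0$, in any dimension, $\sup_{|h|\le1}\ce_R$ has exact order
$\min\{1,R^{1-p}\}$ (Theorem \ref{th:sharp}).  The error in the absence of observations
has order $R^{-p}$.  So, for these signals, the boundary can be placed safely without
detailed knowledge of the sensor if and only if the mean is finite.
\item[(iii)] The condition on $\cl|x|^2$ cannot be replaced by ergodicity and moment bounds.
There is one scalar problem, with smooth bounded coefficients and a stationary ergodic
signal having moments of all orders, for which $\limsup_{R\to\infty}\ce_R=1$ (Theorem
\ref{th:fail}).
\end{enumerate}

The mechanism behind (ii) is the following.  Excursions from the ball that last for times
of order $R^2$ occur at a rate of order $R^{-2-p}$.  One of them can persuade the confined
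filter that the signal is at a {\em decoy} inside the ball, with odds of order $e^{cR}$.
The logarithm of these odds then decays only at the rate $R^{-2}$, and so the mistake lasts
for a time of order $R^3$.

Truncation to a ball with an {\em absorbing} boundary is part of the Yau-Yau algorithm.
Its error is estimated in \cite{luya1,scy1}, with constants that depend on the time
horizon.  In discrete time, time-uniform approximations have been obtained by truncating
likelihoods to compact sets that change from step to step.  See \cite{leou1}, where the
observations are assumed to be sufficiently informative, and \cite{clm1,elm1}, where the
transition kernels are reshaped or the optimal filter is assumed to be stable.  Truncated
likelihoods are used in continuous time in \cite{buru1}.  More general perturbations over
long horizons are studied in \cite{buku1} for time-averaged errors, in \cite{chha1,cofa1}
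for finite state spaces, and in \cite{dege1} for Feynman-Kac models.  We know of no
earlier time-uniform bound for a fixed reflecting boundary, and of no earlier results of
the types (ii) and (iii).  The latter contrast with the theorem of R.~van Handel
\cite{hand1}, according to which ergodicity and non-degenerate observation noise suffice
for a {\em correctly specified} filter to forget its prior.

The paper is structured as follows.  Section \ref{se:filter} defines the confined filter,
and proves a Harnack inequality for its observation laws that is uniform in the time
horizon.  Section \ref{se:forget} uses this to bound the time taken to forget an arbitrary
prior, with explicit dependence on $R$.  Section \ref{se:bound} obtains (i) by charging
that time once to each excursion of the signal.  Section \ref{se:decoy} uses the same
Harnack inequality to prove (ii) and (iii).

Several of the tools are known.  Coupling by change of measure comes from \cite{atw1}, and
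splitting from \cite{numm1}.  The comparison of two independent posterior paths during
their common visits to a compact set is the method of \cite{klve1,dfmp1}.  That forgetting
should lead to time-uniform approximation is a principle found in \cite{buku1,degu1}.

\section{The confined filter} \label{se:filter}

Let $B(x,r)$ be the closed ball with centre $x$ and radius $r$, and let $B_r:=B(0,r)$.  Let
$a:=\sigma\sigma^T$ and $\cl f:=\frac12\tr(a\nabla^2f)+b\cdot\nabla f$, and let $(\ccf_t)$
be the usual filtration generated by $X_0$, $V$ and $W$.  We use the following hypotheses.
\begin{enumerate}
\item[(H1)] $\sigma:\R^d\to\R^{d\times d}$ is bounded and Lipschitz, and has a bounded
inverse; $b$ is locally Lipschitz; and $h:\R^d\to\R^{d'}$ is Borel and locally bounded.
\item[(H2)] For some $\kappa>0$, $\gamma\in[0,1]$ and $r_0\ge1$,
\[
\cl|x|^2 = 2x\cdot b(x)+\tr a(x) \le -\kappa|x|^\gamma \quad{\rm for\ all\ }|x|\ge r_0.
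\]
\end{enumerate}
(H2) is a standard condition for positive recurrence (cf.~\cite{vere1}), and excludes
explosion.  We record two elementary facts.  If $u$ is of class $C^2$, $r=|x|>0$ and
$\hat a(x):=x^Ta(x)x/r^2$, then
\begin{equation}
\cl u(|x|) = \frac{\hat a(x)}{2}\left(u''(r)-\frac{u'(r)}{r}\right)
             + \frac{u'(r)}{2r}\,\cl|x|^2. \label{eq:radial}
\end{equation}
If $f\ge0$ and $\cl f\le K$ for a constant $K\ge0$, then optional stopping shows that the
signal started at $x$, possibly stopped, satisfies
\begin{equation}
\PR\Big(\sup_{s\le t}f(X_s)\ge\lambda\Big) \le (f(x)+Kt)/\lambda. \label{eq:maximal}
\end{equation}

The {\em confined signal} is the $B_R$-valued solution of
\begin{equation}
d\xi_t = b(\xi_t)\,dt + \sigma(\xi_t)\,dV_t - R^{-1}\xi_t\,dl_t, \label{eq:confined}
\end{equation}
where $l$ is continuous and non-decreasing, and increases only when $|\xi_t|=R$.  This
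equation has a pathwise unique strong solution \cite{tana1}.  We write $\PR_\nu^R$ for the
law of $(\xi,Y)$ when $\xi_0$ has distribution $\nu$ and $Y=\int h(\xi_s)\,ds+W$, and
$\PR_x^R$ when $\nu=\delta_x$.  The symbols $\PR$ and $\bE$, without superscripts, refer to
the probability space of (\ref{eq:model}).

Let $\bW$ be Wiener measure, and let $\vartheta_ny:=y_{n+\cdot}-y_n$.  For a signal path
$\omega$ and an observation path $y$, the {\em likelihood} is
\[
L_t(\omega,y) := \exp\left(\int_0^th(\omega_s)\cdot dy_s
                 -\frac12\int_0^t|h(\omega_s)|^2\,ds\right).
\]
We fix a Borel version that factorises exactly at integer times.  Let $Q_t^\nu(y)$ be the
probability measure on paths obtained by weighting the $\PR_\nu^R$-law of $\xi$ by
$L_t(\cdot,y)$ and normalising, and let $\Phi_t(\nu,y)$ be its marginal at time $t$.
According to the Kallianpur-Striebel formula \cite{bacr1}, $Q_t^\nu(Y)$ is the conditional
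law of the signal path under $\PR_\nu^R$.  For any integer $n\le t$,
\begin{equation}
\Phi_t(\nu,y) = \Phi_{t-n}\big(\Phi_n(\nu,y),\vartheta_ny\big). \label{eq:flow}
\end{equation}
These objects are defined for $\bW$-almost all $y$.  This is enough, since every observation
law that we use is absolutely continuous with respect to $\bW$ on bounded time intervals.
The {\em confined filter} is
\[
\Pi_t^R := \Phi_t(\nu_R,Y),
\]
where $Y$ is the true observation of (\ref{eq:model}), and $\nu_R$ is the distribution of
$X_0$ conditioned on $B_R$.  (If $B_R$ has prior probability zero, then $\nu_R$ is
arbitrary.)  Finally, let
\begin{equation}
\Lambda_R := 1+\sup_{B_R}|h|
  + \sup_{x\neq x'\in B_R}\frac{\big((x-x')\cdot(b(x)-b(x'))\big)^+}{|x-x'|}.
\label{eq:Lambda}
\end{equation}

For an event $\Gamma$ concerning both $\xi$ and $Y$, we write $Q_t^\nu(\Gamma)$ for the
$Q_t^\nu(Y)$-measure of its section at $Y$.

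\begin{proposition} \label{pr:harnack}
Assume (H1).  There are constants $C<\infty$ and $\theta\in(0,1)$, depending only on
$\sigma$, with the following property.  If $x\in B_R$, and $\nu$ is supported in
$B_R\cap B(x,\rho)$, then, for any $t$ and any $[0,1]$-valued function $F$ of
$(Y_s,\,s\le t)$,
\begin{equation}
\bE_x^RF \le 3\exp(C\Lambda_R\rho)\,(\bE_\nu^RF)^\theta. \label{eq:harnack}
\end{equation}
In particular, for any event $\Gamma$ concerning $(\xi_s,Y_s,\,s\le t)$,
\begin{equation}
\bE_x^RQ_t^\nu(\Gamma) \le 3\exp(C\Lambda_R\rho)\,\PR_\nu^R(\Gamma)^\theta.
\label{eq:wrong}
\end{equation}
\end{proposition}

\begin{proof}
By Jensen's inequality it suffices to consider $\nu=\delta_{x'}$.  Write
$\Lambda=\Lambda_R$.  Let $\xi$ solve (\ref{eq:confined}) from $x$.  Let $\xi'$ solve it
from $x'$, with the same $V$ and with the additional drift
\[
v_s := C_1\Lambda\,(\xi_s-\xi_s')/|\xi_s-\xi_s'|,
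\]
until the time $\zeta$ at which the two meet.  This drift is bounded, and is locally
Lipschitz away from the diagonal.  After $\zeta$ let $\xi'=\xi$ and $v=0$.

We apply It\^o's rule to $|\xi-\xi'|$.  The reflection terms are non-positive because the
ball is convex, and $b$ contributes at most $\Lambda$ to the drift.  The second-order term
is at most $\|\sigma(\xi)-\sigma(\xi')\|_{\rm HS}^2/(2|\xi-\xi'|)$, which is bounded because
$\sigma$ is bounded and Lipschitz.  So, for large enough $C_1$,
\[
|\xi_s-\xi_s'| \le \rho-\Lambda s+M_s \quad{\rm for\ }s<\zeta,
\]
where $M$ is a martingale with $\langle M\rangle_s\le C_2s$, and $C_2\ge1$.  The exponential
Chebyshev inequality, with parameter $\Lambda/C_2$, shows that
\begin{equation}
\PR(\zeta>s) \le \exp\big(\Lambda\rho/C_2-\Lambda^2s/(2C_2)\big). \label{eq:meet}
\end{equation}

Let $Y$ be the observation of $\xi$, and let
$g_s:=(\sigma(\xi_s')^{-1}v_s,\,h(\xi_s)-h(\xi_s'))$, so that
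$|g_s|\le C\Lambda\ind_{\{s<\zeta\}}$.  Let
\[
I := \int_0^tg_s\cdot d(V_s,W_s) \quad{\rm and}\quad Z := \exp(-I-\langle I\rangle/2).
\]
According to Girsanov's theorem, $(\xi',Y)$ has the law $\PR_{x'}^R$ on $[0,t]$ under the
measure $Z\PR$.  So, for any $\lambda\ge0$,
\[
\bE_x^RF \le e^\lambda\,\bE_{x'}^RF+\PR(-\log Z>\lambda).
\]
Now $-\log Z=(I-\langle I\rangle/2)+\langle I\rangle$.  The first term exceeds $\lambda/2$
with probability at most $e^{-\lambda/2}$, and the second does so only if
$\zeta>c\lambda/\Lambda^2$.  It follows from (\ref{eq:meet}) that
$\PR(-\log Z>\lambda)\le2\exp(C\Lambda\rho-2\theta\lambda)$ for some $\theta\in(0,1/4]$.  The
choice $e^{-\lambda}=(\bE_{x'}^RF)^{1/2}$ yields (\ref{eq:harnack}).  (If $\bE_{x'}^RF=0$,
let $\lambda\to\infty$.)  Setting $F=Q_t^\nu(\Gamma)$, we obtain (\ref{eq:wrong}).
\end{proof}

\section{The forgetting time} \label{se:forget}

In this section and the next we assume (H1) and (H2).  We begin by fixing three radii that
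depend only on the signal model.  Let $\bar a:=\sup_x\|a(x)\|$.  For large enough $r_1$,
there is a smooth non-decreasing function $\psi$ that is $0$ on $[0,r_0]$, is $1$ on
$[r_1,\infty)$, and satisfies $r\psi'(r)\le\kappa/(36\bar a)$.  Let $u(0):=0$ and
$u'(r):=2\kappa^{-1}r^{1-\gamma}\psi(r)$.  According to (\ref{eq:radial}) and (H2),
\begin{equation}
\cl u(|x|) \le \tfrac{1}{36}-\ind_{\{|x|>r_1\}}. \label{eq:lyap}
\end{equation}
By (\ref{eq:maximal}), with $f=|x|^2$, we can choose $r_2>r_1$ such that a signal started in
$B_{r_1}$ stays in $B_{r_2}$ for three units of time with probability at least $35/36$.  Let
$r_*:=r_2+1$.

We suppose that $R\ge2r_*$, and that $|h|\le H$ on $B_{r_*}$.  Until the end of section
\ref{se:bound}, the positive constants $C$ and $c$ depend only on $b$, $\sigma$, the
constants in (H2), and $H$.

Let $O$ be the interior of $B_{r_*}$, and let $p_t(x,z)$ be the transition density of the
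signal killed on leaving $O$.  This does not depend on $R$.  The generator is uniformly
elliptic with Lipschitz coefficients on $O$, and so $p_t$ is continuous and strictly positive
on $O\times O$ \cite{aron1}.  Let
\begin{align*}
q(x,z,y) &:= p_1(x,z)\,\bE_x^R\big(L_1(\xi,y)\,\big|\,\xi_1=z,\ \xi([0,1])\subset O\big),\\
q_2(x,z,y) &:= \int_Oq(x,v,y)\,q(v,z,\vartheta_1y)\,dv.
\end{align*}
The $\bW$-means of $q$ and $q_2$ are $p_1$ and $p_2$.  By Jensen's inequality, that of
$\log q$ is at least $\log p_1-H^2/2$.  For $x,z\in B_{r_2}$, let
\begin{align*}
g_-(x,y) &:= |B_{r_2}|\exp\bigg(\frac{1}{|B_{r_2}|}\int_{B_{r_2}}\log q(x,v,y)\,dv\bigg),\\
g_+(z,y) &:= \exp\bigg(\frac{1}{|B_{r_2}|}\int_{B_{r_2}}\log q(v,z,\vartheta_1y)\,dv\bigg),
\end{align*}
and let both vanish outside $B_{r_2}$.  Jensen's inequality shows that
$\varrho:=g_-g_+/q_2$ takes values in $[0,1]$, and that
\begin{equation}
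\int\log\big(1/\varrho(x,z,y)\big)\,\bW(dy) \le C \quad{\rm for\ all\ }x,z\in B_{r_2}.
\label{eq:logrho}
\end{equation}
For $j=0,1,\ldots$, let $\varrho_j:=\varrho(\xi_{3j+1},\xi_{3j+3},\vartheta_{3j+1}Y)$ if
$\xi$ stays in $O$ during $[3j+1,3j+3]$, and let $\varrho_j:=0$ otherwise.

\begin{proposition} \label{pr:blocks}
There is a constant $\varrho_*>0$ with the following property.  Let $\Gamma_n$ be the event
that $\varrho_j<\varrho_*$ for more than $n/3$ of the indices $0\le j<n$.  Then, for any
$\nu$,
\begin{equation}
\PR_\nu^R(\Gamma_n) \le \exp\big(CR-cR^{2\gamma-2}n\big). \label{eq:blocks}
\end{equation}
\end{proposition}

\begin{proof}
Let $N_1$ be the number of indices $j<n$ for which $\xi$ avoids $B_{r_1}$ throughout
$[3j,3j+1]$.  Reflection cannot increase $u(|\xi|)$, and so (\ref{eq:lyap}) shows that
\[
N_1 \le \int_0^{3n}\ind_{\{|\xi_s|>r_1\}}\,ds \le CR^{2-\gamma}+n/12+M_{3n},
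\]
where $M$ is a martingale with $\langle M\rangle_{3n}\le C_3R^{2-2\gamma}n$.  The
exponential Chebyshev inequality, with parameter $R^{2\gamma-2}/(12C_3)$, yields
\[
\PR_\nu^R(N_1>n/6) \le \exp\big(CR^\gamma-cR^{2\gamma-2}n\big).
\]

Let $I_j$ be the event that $\xi$ visits $B_{r_1}$ during $[3j,3j+1]$ and yet
$\varrho_j<\varrho_*$.  After such a visit, $\xi$ stays in $B_{r_2}$ until time $3j+3$ with
probability at least $35/36$.  Given a signal path that does so, the law of the observation
increments on $[3j+1,3j+3]$ has a density whose $L^2(\bW)$-norm is at most $e^{H^2}$.  By
(\ref{eq:logrho}) and the Cauchy-Schwarz inequality, the conditional probability that
$\varrho_j<\varrho_*$ is then at most $e^{H^2}(C/\log(1/\varrho_*))^{1/2}$.  We choose
$\varrho_*$ to make this at most $1/36$.

The probability of $I_j$, given the past at time $3j$, is now at most $1/18$.  So
$N_2:=\sum_{j<n}\ind_{I_j}$ satisfies $\bE_\nu^R2^{N_2}\le e^{n/18}$, and
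$\PR_\nu^R(N_2>n/6)\le e^{-cn}$.  Since $N_1+N_2>n/3$ on $\Gamma_n$, this completes the
proof.
\end{proof}

\begin{proposition} \label{pr:forget}
There is a constant $C\ge1$ such that, with $\tau_R:=C\Lambda_RR^{3-2\gamma}$,
\begin{equation}
\bE_x^R\big\|\Phi_t(\delta_x,Y)-\Phi_t(\nu,Y)\big\| \le \exp(1-t/\tau_R) \label{eq:forget}
\end{equation}
for all $t\ge0$, all $x\in B_R$, and all probability measures $\nu$ on $B_R$.
\end{proposition}

\begin{proof}
Let $n:=\lfloor t/3\rfloor$, and fix the observation path $y$.  Draw a signal path from
$Q_t^\nu(y)$, and then {\em mark} each index $j<n$, independently, with probability
$\varrho_j$.  The likelihood-weighted transition kernel over $[3j+1,3j+3]$, restricted to
the event that $j$ is marked, is
\[
q_2(x',z,y')\,\varrho(x',z,y')\,dz = g_-(x',y')\,g_+(z,y')\,dz,
\quad{\rm where\ }y'=\vartheta_{3j+1}y.
\]
This has rank one.  Given that $j$ is marked, and given the earlier marks, the distribution
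of $\xi_t$ is therefore proportional to
\[
A\mapsto\int g_+(z,y')\,
\bE_z^R\big(L_{t-3j-3}(\xi,\vartheta_{3j+3}y)\,\ind_A(\xi_{t-3j-3})\big)\,dz.
\]
It depends neither on $\nu$ nor on the earlier marks.

Now draw independent marked paths from $Q_t^{\delta_x}(y)$ and $Q_t^\nu(y)$.  Given that $j$
is the first index marked in both, their end points have the same distribution.  So the
distance in (\ref{eq:forget}) is at most the probability that there is no common mark.  If
neither path is in $\Gamma_n$, then there are at least $n/3$ indices at which both marking
probabilities are at least $\varrho_*$.  Hence
\[
\big\|\Phi_t(\delta_x,Y)-\Phi_t(\nu,Y)\big\|
 \le Q_t^{\delta_x}(\Gamma_n)+Q_t^\nu(\Gamma_n)+(1-\varrho_*^2)^{n/3}.
\]
We take expectations, using (\ref{eq:wrong}) with $\rho=2R$, and (\ref{eq:blocks}).  This
shows that the left-hand side of (\ref{eq:forget}) is at most
$\exp(C_4\Lambda_RR-cR^{2\gamma-2}t)$, for some $C_4\ge1$.  Being also at most $1$, it is not
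decreased by raising it to the power $1/(C_4\Lambda_RR)$, and (\ref{eq:forget}) follows.
\end{proof}

\section{The error bound} \label{se:bound}

Proposition \ref{pr:forget} concerns observations generated by the confined model.  In order
to apply it to the true observations, we express the error as a supremum of {\em linear}
functionals of the law of $(X,Y)$, and decompose that law over the excursions of $X$.

\begin{theorem} \label{th:upper}
Assume (H1) and (H2), and suppose that $|h|\le H$ on $B_{r_*}$.  For any distribution of
$X_0$, and any $R\ge2r_*$,
\begin{equation}
\eps(R) \le \ce_R \le C\,\Lambda_R\,R\;\eps\big(R-\tfrac12R^{1-\gamma}\big),
\label{eq:main}
\end{equation}
where $C$ depends only on $b$, $\sigma$, the constants in (H2), and $H$.
\end{theorem}

\begin{proof}
The lower bound holds because $\Pi_t^R(B_R)=1$, whereas $\bE\Pi_t(B_R)=\PR(|X_t|\le R)$.
Let $w:=\frac12R^{1-\gamma}$, $r:=R-w\ge r_0$ and $\eps:=\eps(r)$.  Let $S_0$ be the first
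time at which $|X|\le r$, and, for $k\ge1$, let
\[
T_k := \inf\{s>S_{k-1}:|X_s|=R\} \quad{\rm and}\quad S_k := \inf\{s>T_k:|X_s|=r\}.
\]

We first count these times.  The function $f(x):=((|x|-r)^+)^3$ vanishes at $X_{S_{k-1}}$,
and equals $w^3$ at $X_{T_k}$.  According to (\ref{eq:radial}) and (H2),
$\cl f\le3\bar aw\ind_{\{|x|>r\}}$ on $B_R$.  Applying It\^o's rule on each of the intervals
$[S_{k-1},T_k]\cap[s,s']$, and summing over $k$, we obtain
\[
w^3\,\bE\,\#\{k:s<T_k\le s'\} \le w^3\eps+3\bar aw(s'-s)\eps.
\]
The number of the times $S_1,S_2,\ldots$ in $(s,s']$ exceeds that of the times $T_k$ by at
most $\ind_{\{|X_s|>r\}}$.  Fix $t$, and let
$\phi(s):=\exp(2-(t-s)/\tau_R)\ind_{\{s\le t\}}$.  Dividing $(0,t]$ into intervals of length
$\tau_R$, starting from the right, we find that
\begin{equation}
\sum_{k\ge1}\bE\big(\phi(T_k)+\phi(S_k)\big) \le C(1+\tau_R/w^2)\,\eps
  \le C\Lambda_RR\,\eps. \label{eq:count}
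\end{equation}

Let $F$ be a Borel $[0,1]$-valued function of a point in $\R^d$ and an observation path on
$[0,t]$, and let
\[
J := F(X_t,Y)-\int F(x,Y)\,\Phi_t(\nu_R,Y)(dx).
\]
Then $|J|\le1$, and $\bE\|\Pi_t-\Pi_t^R\|$ is the supremum of $\bE J$ over all such $F$.

Let $X^k$ coincide with $X$ until $S_k$, and solve (\ref{eq:confined}) thereafter with the
same $V$.  Let $Y^k$ be its observation, with the same $W$, and let $J^k$ be defined in the
same way as $J$ but from $(X^k,Y^k)$.  By pathwise uniqueness $X^k=X$ until $T_{k+1}$, and so
$J^k=J$ if $t<T_{k+1}$.  If $t$ lies in none of the intervals $[S_k,T_{k+1})$, then
$|X_t|>r$.  Therefore
\begin{equation}
\bE J \le \eps+\sum_{k\ge0}\Big(\bE J^k\ind_{\{S_k\le t\}}
          -\bE J^k\ind_{\{T_{k+1}\le t\}}\Big), \label{eq:decomp}
\end{equation}
where the series converges absolutely by (\ref{eq:count}).

Let $n\le t$ be an integer.  On the event $\{S_k\le n\}$, the $\ccf_n$-conditional law of
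$(X^k_{n+\cdot},\vartheta_nY^k)$ is $\PR_x^R$, where $x=X_n^k$.  The measure
$\nu=\Phi_n(\nu_R,Y^k)$ is $\ccf_n$-measurable.  So, on that event, (\ref{eq:flow}) and
Proposition \ref{pr:forget} show that
\[
\big|\bE(J^k|\ccf_n)\big|
 \le \bE_x^R\big\|\Phi_{t-n}(\delta_x,Y)-\Phi_{t-n}(\nu,Y)\big\|
 \le \exp\big(1-(t-n)/\tau_R\big).
\]
Let $S$ be either $S_k$ or $T_{k+1}$.  We apply this bound on each of the events
$\{\lceil S\rceil=n\}$, and use $|J^k|\le1$ if $S\le t<\lceil S\rceil$.  The result is
\[
\big|\bE J^k\ind_{\{S\le t\}}\big| \le \bE\phi(S).
\]
Together with (\ref{eq:count}), this deals with all the terms in (\ref{eq:decomp}) except
$\bE J^0\ind_{\{S_0\le t\}}$.

On $\{|X_0|\le R\}$, let $\tilde J$ be defined from the confined signal started at $X_0$.
The confined filter is exact for this signal, and so $\bE\tilde J\ind_{\{|X_0|\le R\}}=0$.
On $\{|X_0|\le r\}$ we have $S_0=0$ and $J^0=\tilde J$.  So
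$|\bE J^0\ind_{\{S_0\le t\}}|\le2\eps$, which completes the proof.
\end{proof}

\begin{remark} \label{re:upper}
\begin{enumerate}
\item[(i)] Suppose that (H1) and (H2) hold, that $b$ is bounded, and that $X$ is stationary
with $\bE|X_0|<\infty$.  Then $R\,\eps(R/2)\to0$, and so $\ce_R\to0$, uniformly over all
sensors with a given bound.
\item[(ii)] Suppose that $b(x)=Ax$, where $A+A^T$ is negative definite, that $\sigma$ is
constant, and that $X$ is stationary.  Let $\lambda$ be the largest eigenvalue of the
covariance of $X_0$.  For every sensor of polynomial growth, including the linear and
cubic sensors, (\ref{eq:main}) with $\gamma=1$ shows that $\log\ce_R\sim-R^2/(2\lambda)$.
\item[(iii)] The proof uses the signal equation only on the intervals $[S_{k-1},T_k]$.  So
(\ref{eq:main}) holds for any continuous signal, independent of $W$, that obeys
(\ref{eq:model}) while it is inside the ball.  (It must be adapted to a filtration in which
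$(V,W)$ is a Brownian motion.)  Its behaviour elsewhere need not be known, or even
Markovian, and enters only through $\eps$.
\end{enumerate}
\end{remark}

\section{Decoys} \label{se:decoy}

In this section $\sigma$ is the identity, $|b|\le b_0$, $h$ is scalar, $|h|\le1$ and
$R\ge1$.  (H2) is not assumed.  The signal is confined to a ball $B$ of diameter at most
$21R$.  We allow this to have any centre, which does not affect Proposition
\ref{pr:harnack}, and retain the notation $\PR^R$ and $\Pi^R$.

A {\em decoy} is a ball $A=B(x_*,2w)$, in the interior of $B$, together with a level $m$ for
which
\begin{equation}
h\le m \quad{\rm on\ }B\setminus B(x_*,w). \label{eq:decoy}
\end{equation}
Sensor values above $m$ can thus be explained, in the confined model, only by a visit to the
decoy.  We call an observation path $y$ {\em quiet} on an interval if $y_{u+R}-y_u>-R/2$
whenever $[u,u+R]$ lies in that interval.

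\begin{proposition} \label{pr:decoy}
Let $s\ge0$ and $N\ge1$ be integers, and let $t\ge s+N$, $\Delta>0$ and $M\ge1$.  Let $G$ be
an event with the following properties:
\begin{enumerate}
\item[(i)] on $G$, $h(X)\ge m+\Delta$ throughout $[s,s+N]$, and $h(X)\ge0$ throughout
$[s,t]$;
\item[(ii)] for each integer $n\in[s,s+N]$ there is an $\ccf_n$-measurable point $x_n\in A$
such that, as measures on paths of duration $t-n$,
\[
\PR\big(G\cap\{\vartheta_nY\in\cdot\,\}\,\big|\,\ccf_n\big) \le M\,\PR_{x_n}^R(Y\in\cdot\,).
\]
\end{enumerate}
Let $E\subset B$ be a Borel set, and let
\[
\beta := \sup_{x\in A,\ u\le t-s}\PR_x^R\big(\xi_u\notin E,\ Y\text{ is quiet on }[0,u]\big).
\]
Then, with constants depending only on $d$ and $b_0$,
\begin{equation}
\begin{split}
\bE\,\ind_G\Pi_t^R(B\setminus E)
 &\le CMe^{CR}\big(e^{-\Delta^2N/8}+e^{-cw^2}\big)^\theta \\
 &\qquad +CMNe^{Cw}\beta^\theta+C(t-s)e^{-cR}.
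\end{split} \label{eq:trap}
\end{equation}
\end{proposition}

\begin{proof}
By (i), outside a subset of $G$ of probability at most $e^{-\Delta^2N/8}+C(t-s)e^{-cR}$,
\begin{equation}
Y_{s+N}-Y_s\ge(m+\Delta/2)N, \quad\text{and $Y$ is quiet on $[s,t]$.} \label{eq:tests}
\end{equation}
According to (\ref{eq:flow}), $\Pi_t^R$ is the final marginal of the posterior on paths over
$[s,t]$ that has the prior $\Pi_s^R$.  We classify these paths by the first integer
$n\in[s,s+N]$ at which they are in $A$.

Consider first the paths for which there is no such $n$.  Shifting $s$ to $0$, let $\Gamma$ be
the event that $\xi_n\notin A$ for $n=0,\ldots,N$, and that $Y_N\ge(m+\Delta/2)N$.  If $\xi$
avoids $B(x_*,w)$ during $[0,N]$ then, by (\ref{eq:decoy}), $\Gamma$ requires that
$W_N\ge\Delta N/2$.  If it enters that ball, then $\Gamma$ requires it to move a distance $w$
within one unit of time of its first entry.  So, for any $\nu$,
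\[
\PR_\nu^R(\Gamma) \le e^{-\Delta^2N/8}+Ce^{-cw^2}.
\]
We apply (ii) with $n=s$, followed by (\ref{eq:wrong}) with $\nu=\Pi_s^R$ and $\rho=21R$.  The
mean posterior mass of these paths, on the part of $G$ where (\ref{eq:tests}) holds, is then
bounded by the first term in (\ref{eq:trap}).

Now condition the posterior on the first visit being at time $n$, ignoring any $n$ for which
this has probability zero.  By the Markov property, the final marginal becomes
$\Phi_{t-n}(\nu_n,\vartheta_nY)$, where $\nu_n$ is an $\ccf_n$-measurable probability measure
on $A$.  These paths therefore contribute at most
$\Phi_{t-n}(\nu_n,\vartheta_nY)(B\setminus E)$ to $\Pi_t^R(B\setminus E)$.  We apply (ii),
followed by (\ref{eq:wrong}) with $\nu=\nu_n$, $\rho=4w$ and the event in the definition of
$\beta$.  The mean contribution, on the part of $G$ where (\ref{eq:tests}) holds, is at most
$3Me^{Cw}\beta^\theta$.  Summing over $n$ completes the proof.
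\end{proof}

\subsection{Signals with polynomial tails} \label{se:student}

For $p>0$, the {\em Student diffusion} with tail index $p$ has $\sigma=I$, and has the
following drift and invariant probability measure:
\[
b(x) = -\frac{(d+p)\,x}{2(1+|x|^2)} \quad{\rm and}\quad
\mu(dx) \propto (1+|x|^2)^{-(d+p)/2}\,dx.
\]
We start it from $\mu$, so that $\eps(R)$ has exact order $R^{-p}$.  Since
$\mu(\cdot\,|B_R)$ is invariant for the confined signal, $\ce_R=\eps(R)$ when $h=0$.

\begin{theorem} \label{th:sharp}
Let $X$ be the stationary Student diffusion, with any $d\ge1$ and $p>0$.  There are constants
$0<c<C<\infty$ such that, for all large $R$,
\begin{equation}
c\min\{1,R^{1-p}\} \le \sup_{|h|\le1}\ce_R \le C\min\{1,R^{1-p}\}. \label{eq:sharp}
\end{equation}
The lower bound is achieved, at every time $t\ge R^3$, by a sensor $h(x)=h_1(x/R)$, where
$h_1$ is a fixed, smooth, compactly supported scalar function.
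\end{theorem}

\begin{proof}
Since $\cl|x|^2\to-p$ at infinity, (H2) holds with $\gamma=0$, and the upper bound follows
from Theorem \ref{th:upper}.

Let $e_1$ be a unit vector, and let $\ell:=R/20$, $z:=2Re_1$ and $x_*:=-\frac12Re_1$.  Let
$\chi(r):=\exp(-r^2/(1-r^2))\ind_{\{r<1\}}$.  Let $\varphi$ be a smooth $[0,1]$-valued
function that is supported in $[4,8]$ and equals $1$ on $[5,7]$.  The sensor is
\[
h(x) := \chi(|x-z|/\ell)+\chi(|x-x_*|/\ell)-\varphi(|x-x_*|/\ell).
\]
It has a bump outside $B_R$, and a copy of this bump inside $B_R$ that is surrounded by a
trench.  It vanishes on $B_{2\ell}$.  For a small $\eta\in(0,1/8]$, to be chosen, we set
\[
w:=2\eta\ell, \quad m:=\chi(2\eta), \quad \Delta:=\chi(\eta)-m, \quad
N:=\lceil R^2\rceil, \quad E:=B(x_*,7\ell).
\]
Then (\ref{eq:decoy}) holds with $B=B_R$.  Fix $t\ge R^3$.  For each multiple $s$ of $2N$
satisfying
\begin{equation}
3N \le t-s \le \eta R^{2+\min\{1,p\}}, \label{eq:range}
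\end{equation}
let $G_s$ be the event that:
\begin{enumerate}
\item[(a)] $|X-z|\le\eta\ell$ throughout $[s,s+N]$;
\item[(b)] $|X-z|\le3\ell$ throughout $[s+N,s+2N]$, and $|X_{s+2N}-z|\ge2\ell$;
\item[(c)] $h(X)=0$ throughout $[s+2N,t]$.
\end{enumerate}
These events are disjoint, and have property (i) of Proposition \ref{pr:decoy}.

We shall compare the signal with Brownian motion.  Write $b=\nabla U$.  The density of the law
of the signal on $[0,u]$, relative to that of Brownian motion, is
\begin{equation}
\exp\left(U(\omega_u)-U(\omega_0)
  -\frac12\int_0^u\big(|b|^2+{\rm div}\,b\big)(\omega_v)\,dv\right). \label{eq:wiener}
\end{equation}
This lies between two positive constants, depending only on $d$ and $p$, if $u\le3N$ and
$\omega$ stays in $\{\ell/2\le|x|\le3R\}$.

To verify property (ii), let $x_n:=X_n-z+x_*$ if $|X_n-z|\le\eta\ell$.  (Otherwise the
left-hand side of (ii) vanishes, and we let $x_n:=x_*$.)  Translation by $x_*-z$ preserves $h$
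on $B(z,3\ell)$.  By (\ref{eq:wiener}), it changes the probabilities of the paths in (a) and
(b) by bounded factors.  The translated paths end in the shell $2\ell\le|x-x_*|\le3\ell$.
From any point of this shell, and with probability at least $c$, the confined signal stays in
the region $\ell<|x-x_*|<4\ell$ for a time $R^2$ and finishes in the shell again.  This follows
from (\ref{eq:wiener}) and Brownian scaling.  Since $h=0$ in that region, iteration shows that
the confined signal reproduces the sensor values in (c) with probability at least
$ce^{-C\eta R}$.  The observation noise is independent of the signal, and so (ii) holds with
$M=Ce^{C\eta R}$.

In order to leave $E$ from the decoy, the confined signal must first reach the sphere
$|x-x_*|=6\ell$.  Its drift near that sphere is $O(1/R)$.  So, except with probability
$Ce^{-cR}$, it then spends a time $R$ in the region $5\ell<|x-x_*|<7\ell$, where $h=-1$.  In
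that case it has not yet left $E$, and the observation fails to be quiet except with
probability $e^{-R/8}$.  Hence $\beta\le Ce^{-cR}$.

The constants in these bounds on $M$ and $\beta$ do not depend on $\eta$.  We can therefore fix
$\eta$ so small that (\ref{eq:trap}) gives, for all large $R$,
\begin{equation}
\bE\,\ind_{G_s}\Pi_t^R(B_R\setminus E) \le e^{-cR}. \label{eq:caught}
\end{equation}

It remains to bound $\PR(G_s)$ from below; the constants may now depend on $\eta$.  First,
$\mu(B(z,\eta\ell/2))\ge cR^{-p}$.  Consider the piecewise linear path that passes through
$z$, $z-\frac52\ell e_1$ and $\frac34\ell e_1$ at the times $s+N$, $s+2N$ and $s+3N$.  By
(\ref{eq:wiener}) and scaling, a signal in $B(z,\eta\ell/2)$ at time $s$ has probability at
least $c$ of satisfying (a) and then staying within $\ell/4$ of this path.  It then satisfies
(b), satisfies (c) until time $s+3N$, and finishes in $B_\ell$.

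Let $\psi$ be smooth and non-decreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$, and
let
\[
f(r) := \int_0^r\psi(v)\,v^{1-d}(1+v^2)^{(d+p)/2}\,dv.
\]
Then $\cl f(|x|)$ is bounded, and $f(r)\sim r^{2+p}/(2+p)$.  According to (\ref{eq:maximal}), a
signal started in $B_\ell$ stays in $B_{2\ell}$ for a time $\eta R^{2+p}$ with probability at
least $1/2$, provided that $\eta$ was chosen small enough.  So $\PR(G_s)\ge cR^{-p}$.

There are between $cR^{\min\{1,p\}}$ and $R$ values of $s$ in (\ref{eq:range}).  It follows from
(\ref{eq:caught}) that $\bE\Pi_t^R(E)\ge c\min\{1,R^{1-p}\}$ for large $R$.  On the other
hand, $\bE\Pi_t(E)=\mu(E)\le CR^{-p}$, which completes the proof.
\end{proof}

\begin{remark} \label{re:alpha}
In \cite{newt1}, approximation errors are measured by $\alpha$-divergences.  For $|\alpha|<1$,
\[
\cd_\alpha(P\,|\,Q)
 = \frac{4}{1-\alpha^2}\left(1-\int(dP)^{(1-\alpha)/2}(dQ)^{(1+\alpha)/2}\right).
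\]
This is at most $4\|P-Q\|/(1-\alpha^2)$, and is at least a multiple of
$\int(\sqrt{dP}-\sqrt{dQ})^2$.  For any set $E$, the latter is at least $P(E)/2-Q(E)$, and is
symmetric in $P$ and $Q$.  Our lower bounds all compare the mean masses of a single set.  So
Theorems \ref{th:upper} and \ref{th:sharp} remain true, up to constants depending on $\alpha$,
when the total variation distance is replaced by any $\cd_\alpha$ with $|\alpha|<1$.
\end{remark}

\subsection{A problem in which confinement fails} \label{se:fail}

The sensor in Theorem \ref{th:sharp} changes with $R$.  Without (H2), a single problem can
contain decoys at infinitely many scales.

\begin{theorem} \label{th:fail}
There are functions $b,\sigma,h\in C_b^\infty(\R)$, with $\inf\sigma>0$, and radii
$R_k\to\infty$, with the following properties.  The signal is positive recurrent, and its
invariant distribution $\mu$ has moments of all orders.  If $X_0$ has distribution $\mu$, then
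\[
\lim_{k\to\infty}\,\liminf_{t\to\infty}\,\bE\big\|\Pi_t-\Pi_t^{R_k}\big\| = 1.
\]
\end{theorem}

\begin{proof}
It suffices to construct an example with $\sigma=1$ that is confined to the intervals
$B=[-20R_k,R_k]$.  These are mapped to $[-R_k,R_k]$ by a smooth increasing diffeomorphism that
is $x$ for $x\ge1$, and $x/20$ for $x\le-1$.  Such a change of variable preserves all the stated
properties.

Let $R_1$ be large, and let $R_{k+1}:=R_k^2$.  On $[-R_1,\infty)$ we choose a smooth $b$ with
values in $[-1,1]$, and a smooth non-decreasing $h$, such that
\[
(b,h)(x) = (1,0) \ \ {\rm for\ }x\le-3, \qquad
(b,h)(x) = \Big(-\frac{1}{2\sqrt x},\,1-\frac{1}{\log x}\Big) \ \ {\rm for\ }x\ge3.
\]
Suppose that they have been defined on $[-R,\infty)$, where $R=R_k$, and let $v:=R^{9/10}$.  We
extend them to $[-R_{k+1},-R]$ as follows.
\begin{enumerate}
\item[$\bullet$] $b(x):=b(x+8R)$ on $[-9R,-5R]$, and $b:=-1$ on $[-4R,-3R]$.  At distances
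greater than $1$ from these intervals, $b:=1$.
\item[$\bullet$] $h(x):=h(x+8R)$ on $[-9R,-6R+v]$.  At distances greater than $1$ from this
interval, $h:=0$.
\end{enumerate}
The gaps are filled by convex interpolation with a fixed smooth cut-off function.  None is
needed at $-9R$, near which $(b,h)=(1,0)$, and the other interpolations involve only the explicit
formulae above.  So all derivatives of $b$ and $h$ are bounded.  For each $k$, the interval $B$
contains an exact copy of the model on $[-R,2R+v]$, part of which lies outside $B$.

Let $U(x):=-\int_0^xb$, so that $U(x)-\sqrt x$ is constant for $x\ge3$.  We claim that
\begin{equation}
U(x)\ge|x|/18 \quad{\rm for\ }x\le-R_1. \label{eq:potential}
\end{equation}
Suppose that this is so on $[-R,-R_1]$.  Since $b=1$ on $[-R,-9\sqrt R]$, we have
$U(-R)\ge R/2$.  It follows that $U\ge R/2$ on $[-5R,-R]$, and that $U(-5R)\ge2R$.  On
$[-9R,-5R]$,
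\[
U(x) = U(-5R)+U(x+8R)-U(3R) \ge R/2,
\]
and to the left of $-9R$, as far as $-R_{k+1}$, $U$ grows with unit slope.  This proves
(\ref{eq:potential}) by induction.  So the signal is positive recurrent, and
$\mu(dx)\propto e^{-2U(x)}dx$ has moments of all orders.

Fix $R=R_k$, and let $z:=2R$, $N:=\lceil R^{13/10}\rceil$ and $T:=z^2\exp(2\sqrt z)$.  For
$t\ge2T$, and each integer $s\in[t-2T,t-N]$, let $G_s$ be the event that
\[
|X-z|\le v \ \text{ throughout }[s,s+N], \quad{\rm and}\quad
X\in[-R,z+v] \ \text{ throughout }[s,t].
\]
We show that $\PR(\bigcup_sG_s)\to1$ as $k\to\infty$, uniformly in $t\ge2T$.  Since $X_{t-2T}$
has distribution $\mu$, we may suppose that it takes a value $x$ in a fixed compact set.  The
mean time to reach $z$ from $x$ is
\[
2\int_x^ze^{2U(y)}\int_{-\infty}^ye^{-2U(y')}\,dy'\,dy \le Cz\exp(2\sqrt z) = o(T).
\]
So, with probability tending to $1$, $z$ is reached before time $t-T$.  The drift near $z$ is
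$O(R^{-1/2})$, and both $NR^{-1/2}$ and $\sqrt N$ are $o(v)$.  With probability tending to $1$,
the signal then stays within $v$ of $z$ for a time $N+1$.

Let $\psi$ be smooth, odd and non-decreasing, with $\psi=1$ on $[1,\infty)$, and let
$f(x):=\int_0^x\psi e^{2U}$.  Then $f\ge0$, and $\cl f$ is bounded.  Furthermore
$f(z+v)\ge c\exp(2\sqrt{z+v})$ and, by (\ref{eq:potential}), $f(-R)\ge e^{cR}$.  Both are of
larger order than $T$.  According to (\ref{eq:maximal}), the probability of leaving $[-R,z+v]$
during $[t-2T,t]$ tends to zero.  This proves that $\PR(\bigcup_sG_s)\to1$.

We apply Proposition \ref{pr:decoy} to each $G_s$, with
\[
x_*:=-6R, \quad w:=2v, \quad m:=h(z-2v), \quad \Delta:=h(z-v)-m,
\]
and $E:=[-20R,-3R]$.  The copies made at earlier stages carry sensor values less than $h(R)$,
and so (\ref{eq:decoy}) holds.  Property (i) is immediate.  Property (ii) holds with $M=1$ and
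$x_n=X_n-8R$, since on $G_s$ the signal stays in the region that was copied.  (Where
$|X_n-z|>v$ the left-hand side of (ii) vanishes, and we let $x_n:=x_*$.)  Moreover
\[
\Delta^2N\ge cR^{11/10}/\log^4R, \quad w^2\ge R^{9/5}, \quad w=o(R) \quad{\rm and}\quad
\log T=o(R).
\]

In order to leave $E$ from the decoy, the confined signal must cross $[-4R,-3R]$ against a unit
drift.  Let $g$ vanish to the left of $-4R$, and have the derivative $\psi_0(x+4R)e^{2(x+4R)}$,
where $\psi_0$ rises smoothly from $0$ to $1$ on $[0,1]$.  Then $\cl g\le C$ on $E$, reflection at
$-20R$ does not affect $g(\xi)$, and $g(-3R)\ge e^R$.  So, as in (\ref{eq:maximal}),
$\beta\le CTe^{-R}$.

The right-hand side of (\ref{eq:trap}) is therefore at most $e^{-cR}$ for large $k$.  Summing
over the at most $2T$ values of $s$, we find that $\bE\Pi_t^R(E)\to1$, uniformly in $t\ge2T$.
Since $\bE\Pi_t(E)=\mu(E)\to0$, the theorem follows.
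\end{proof}

\begin{remark} \label{re:fail}
The failure is caused entirely by the observations.  The confined signal in Theorem \ref{th:fail}
has the invariant distribution $\mu(\cdot\,|B_R)$.  So the {\em unconditional} distributions of
the two signals differ, at all times, by an amount that decays faster than every power of $R$.
\end{remark}

\section{Concluding Remarks}

We have found the long-run cost of the reflecting boundary proposed in \cite{newt1}, in the case
of a ball.  Under (H1) and (H2), the suggestion made there is correct in a quantitative sense:
the error is at most the probability of finding the signal near or beyond the boundary,
multiplied by a factor of order $\Lambda_RR$.  For the Student diffusions the factor $R$ is
attained by smooth bounded sensors, and produces a threshold at the existence of the mean.  In the
absence of (H2), light tails give no protection, and the confined posterior can be almost singular
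with respect to the true one for arbitrarily distant boundaries.

Some questions remain.  The sharpness of the factor $R$ was shown only for $\gamma=0$, and with a
sensor depending on $R$.  We do not know whether $\ce_R$ can fail to converge for a {\em fixed}
bounded sensor when (H2) holds.  Absorbing and periodic boundaries were not treated, nor were the
$\alpha$-divergences with $|\alpha|\ge1$.  The latter include the $\chi^2$-divergence of
\cite{newt1}, and would require control of the ratio of the two posterior densities during the
excursions themselves.

\end{document}
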